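# Staggered Scheduling of Mixed-Criticality Systems: Asymptotically Optimal Speed-up and Utilization Bounds on Multiprocessors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-clairvoyant scheduling of dual-criticality implicit-deadline sporadic tasks on $m$ identical processors, with preemption and migration. The fluid algorithms for this problem have a speed-up bound of $4/3$, which is optimal when a single task may fill a processor. We show that if high-criticality tasks have utilization at most $\alpha$, the optimal speed-up bound is $4/(4-\alpha)$, up to an additive error $O((\alpha/m)^{1/5})$. This determines the bound for every $\alpha$ as $m\to\infty$. It also shows that for every $m$ the cost of non-clairvoyance vanishes as $\alpha\to0$. Correspondingly, for tasks of utilization at most $\beta<1$, the optimal normalized utilization bound tends to $(1+\sqrt{1-\beta})/2$ as $m\to\infty$. Our scheduler staggers the instants at which jobs can overrun. In contrast, a scheduler that runs each task at a fixed rate before the mode switch needs speed at least $(1+\sqrt2)/2$, however light the tasks are and however many rates it uses afterwards. Finally, on a fluid platform with any fixed number of criticality levels, we show that the optimal speed-up bound tends to $1$ as the largest task utilization tends to $0$.

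## 1 Introduction

In Vestal's mixed-criticality (MC) model [15], a high-criticality job has two execution time estimates. The scheduler learns that the smaller one is insufficient only after the job has used it up. The standard measure of the cost of this ignorance is the *speed-up bound*: the factor by which processors must be accelerated to match a clairvoyant scheduler.

For dual-criticality implicit-deadline tasks, the bound $4/3$ is attained by EDF-VD on one processor [4] and by the dual-rate algorithm MC-Fluid on $m$ processors [6, 8]. No non-clairvoyant algorithm has a smaller bound in general [4]. Ramanathan, Easwaran and Cho [12] observed that MC-Fluid rejects many systems whose normalized utilization exceeds $3/4$, and recovered some of them by using several rates after the mode switch. They also noted that the remaining loss is hard to assess, because it is not known which systems can be scheduled at all.

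We ask how much of the last quarter of the platform is really unusable. The lower bound of $4/3$ relies on a task that fills a processor, and says nothing about lighter tasks. We show that the unavoidable loss is governed by the largest task utilization. For light tasks, almost all of the loss of fluid scheduling is avoidable, and much of it is caused *before* the mode switch. A fluid scheduler advances all jobs together, so they can all turn out to need more time at the same late instant.

**Example 1.** Consider Table 1 on two processors. Before the mode switch, $\tau_{10}$ occupies one processor. Each other task needs a fluid rate of at least $1/9$, so each gets exactly $1/9$. If nine jobs are released at time $0$ and all overrun, nine units of work remain at time $9$. No choice of rates after the switch can finish them.

Instead, serve these jobs non-preemptively in order of release, on one processor before the switch and on both after it. In either mode, a waiting job starts at most $2$ time units after the job two places ahead of it. A job with at most eight unfinished predecessors therefore starts within $8$ time units, and all deadlines are met.

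| Tasks | $T_i$ | $C_i^L$ | $C_i^H$ | Dual-rate $(\theta_i^L,\theta_i^H)$ | Reservation $(x_i,y_i)$ |
|---|---|---|---|---|---|
| $\tau_1,\dots,\tau_9$ | 10 | 1 | 2 | $(1/9,\ 1)$ | $(1/9,\ 17/81)$ |
| $\tau_{10}$ | 10 | 10 | – | $(1,\ -)$ | $(1,\ -)$ |
| $\sum$ | | | | $(2,\ 9)$ | $(2,\ 17/9)$ |

*Table 1. A system that is schedulable on two processors, but not under the multi-rate fluid model. The last column gives the capacity reserved in each mode by the model of Sect. 3.*

The difficulty is to stagger jobs in this way for arbitrary utilizations, unrelated periods and sporadic releases, at essentially no cost in capacity.

**Contributions.** Tasks are implicit-deadline and sporadic throughout. There are two criticality levels, except in the last item.

- We give a staggered scheduler with a linear schedulability test. If high-criticality utilizations are at most $\beta$, every accepted system is schedulable at speed $1+O((\beta/m)^{1/5})$ (Theorem 1). The test accepts every system accepted by the dual-rate test, and its per-task capacity requirements cannot be lowered (Sect. 5).
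- If high-criticality utilizations are at most $\alpha$, the optimal speed-up bound over all non-clairvoyant schedulers is $4/(4-\alpha)\pm O((\alpha/m)^{1/5})$ (Theorem 6). If all utilizations are at most $\beta<1$, the optimal normalized utilization bound tends to $(1+\sqrt{1-\beta})/2$ as $m\to\infty$ (Theorem 5).
- Multi-rate fluid scheduling has a speed-up bound of at least $(1+\sqrt2)/2>1.207$ for every $\alpha$ and $m$ (Theorem 3).
- On a fluid platform with $K$ levels and all utilizations at most $\alpha$, speed $1+O_K(\alpha+(\alpha/m)^{1/K})$ suffices. For $K=2$ we also obtain a test with small explicit constants (Theorems 7 and 8).

**Related Work.** The closest results are the bounds of $4/3$ cited above. Baruah et al. [5] extended EDF-VD to more levels, with larger speed-up bounds. Liu et al. [10] expressed the bound for EDF-VD as a function of ratios of total utilizations. Agrawal and Baruah [2] separated the cost of being online from that of computational intractability. Our concern is the former. For ordinary sporadic and periodic tasks, bounds in terms of the largest task utilization are standard; see for example [7].

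We use several known tools: McNaughton's wrap-around rule [11], rounding by basic solutions as in the Shapley–Folkman lemma [14] and in [9], and the idea from [12] of postponing some carry-over jobs after the switch. Sect. 7 uses a stack discipline with preemption thresholds [3, 16]. Abdi et al. [1] used limited preemption to tolerate restarts under fixed priorities, and Ren and Phan [13] used a different form of task grouping for MC systems.

**Organization.** Sect. 2 fixes the model. Sect. 3 defines the scheduler and Sect. 4 proves its test. Sect. 5 contains the lower bounds. Sect. 6 assigns reservations and derives the utilization and speed-up bounds. Sect. 7 treats light tasks with any number of levels, and Sect. 8 concludes.

## 2 System Model

A system $\tau$ consists of finitely many LO-tasks and HI-tasks. Task $\tau_i$ releases jobs at least $T_i$ apart, and each is due $T_i$ after its release. A LO-job needs at most $C_i^L$ units of work. A HI-task has two worst-case execution times (WCETs) $0<C_i^L\le C_i^H$, and its jobs need at most $C_i^H$. We write
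$$a_i=C_i^L/T_i,\qquad h_i=C_i^H/T_i,\qquad \delta_i=h_i-a_i.$$
The *utilization* of a task is $a_i$ for a LO-task and $h_i$ for a HI-task, and is at most $1$. The normalized system utilizations are
$$U_L^L=\frac1m\sum_{\rm LO}a_i,\qquad U_H^L=\frac1m\sum_{\rm HI}a_i,\qquad U_H^H=\frac1m\sum_{\rm HI}h_i,$$
and $U_B=\max\{U_L^L+U_H^L,\ U_H^H\}$. We assume that there is at least one HI-task.

**Platform.** On $m$ processors of speed $s$, jobs run at rates in $[0,s]$ that sum to at most $sm$. Running at speed $s$ is equivalent to dividing all WCETs by $s$. Our lower bounds hold on this fluid platform. The scheduler of Sect. 3 also runs on ordinary preemptive processors (Sect. 5).

**MC Modes.** The *mode switch* is the first instant $t^*$ at which a HI-job has received $C_i^L$ without completing. We put $t^*=\infty$ if this never happens. The system is in LO-mode before $t^*$ and in HI-mode from then on.

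**MC-Schedulable.** A non-clairvoyant scheduler knows the task parameters. It learns of a job at its release, and of the job's requirement at its completion. A system is *MC-schedulable* if some such scheduler meets all deadlines in runs without a mode switch, and all HI-deadlines in every run.

A system is *feasible* if $U_B\le1$. This is exactly the condition for a clairvoyant scheduler to succeed at unit speed. For $0<\alpha\le1$, the *optimal speed-up bound* $S(\alpha,m)$ is the infimum of the speeds at which every feasible system with all $h_i\le\alpha$ is MC-schedulable on $m$ processors.

### 2.1 Fluid Models

A *fixed-rate fluid scheduler* runs each task at a constant rate $\theta_i^L\ge a_i$ in LO-mode. These rates sum to at most the platform capacity. Its behaviour in HI-mode is unrestricted. The dual-rate model [8] and the multi-rate model [12] are special cases.

The dual-rate model uses one further rate $\theta_i^H$ for each HI-task. At unit speed, its test requires the rates of each mode to sum to at most $m$, and each HI-task to satisfy
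$$\theta_i^L\le\theta_i^H\le1,\qquad a_i/\theta_i^L+\delta_i/\theta_i^H\le1. \tag{1}$$

## 3 Staggered Scheduling Model

Each task reserves capacity $x_i$ in LO-mode, and each HI-task reserves $y_i$ in HI-mode. Jobs will pool their reservations and use them at different times.

**Definition 1 (Reservation test).** A pair $(x_i,y_i)$ is *admissible* for a HI-task if
$$\frac{a_i}{1-\delta_i}\le x_i\le\min\{1,y_i\}, \tag{2}$$
$$a_ix_i+(1-a_i)y_i\ge h_i. \tag{3}$$
For a LO-task put $x_i=a_i$. The system *passes the reservation test* if there are admissible pairs with
$$\sum_{\tau}x_i\le m,\qquad \sum_{\rm HI}y_i\le m. \tag{4}$$

Conditions (2) and (3) imply $y_i\ge h_i$.

### 3.1 Plans

Fix a HI-task with an admissible pair, drop its index, and scale the window of a job to $[0,1]$. If the job is allotted $e(t)\le a$ units of work by time $t$, its *residual* is
$$R(t)=\begin{cases}h-e(t)&\text{if }e(t)<a,\\ 0&\text{if }e(t)=a.\end{cases}$$
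While the system is in LO-mode, $R(t)$ bounds the work that the job may still need.

Put $L=a/x$, so that $a\le L\le1-\delta$ by (2). Regard $[0,L)$ as a circle. For an *offset* $\omega\in[0,L)$, run the job at rate $1$ on the arc of length $a$ that starts at $\omega$. Let $e_\omega$ and $R_\omega$ be the resulting work and residual.

**Lemma 1.** *If $\omega$ is uniform in $[0,L)$, then for all $t\in[0,1]$,*
$$\mathbb E\,e_\omega(t)=x\min\{t,L\},\qquad \mathbb E\,R_\omega(t)\le y(1-t).$$

*Proof.* Each point of $[0,L)$ is covered with probability $a/L=x$, which gives the first claim.

For $t\ge L$ the residual is $0$. For $t<L$ we have $e_\omega(t)=a$ exactly when $\omega+a\le t$. Hence $\mathbb E\,R_\omega(t)$ equals
$$g(t)=h-xt-\delta\max\{t-a,0\}/L.$$
The function $g$ is affine on $[0,a]$ and on $[a,L]$, so three points suffice. First, $g(0)=h\le y$. Second, $g(a)=h-xa\le y(1-a)$ by (3). Third, $g(L)=\delta x\le(1-L)y$ by (2). ∎

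We now remove the randomness. A *plan with $P$ slots* is a nondecreasing function $e$ on $\{0,1/P,\dots,1\}$ with $e(0)=0$, $e(1)=a$ and increments at most $1/P$. Its *rate in slot $k$*, for $0\le k<P$, is $P\,(e((k+1)/P)-e(k/P))$.

**Lemma 2.** *Let $B$ be a finite set of HI-jobs with admissible pairs, and let $P\ge1$. There are plans $e_j$ with residuals $R_j$, and a set $I\subseteq B$ with $|I|\le2P$, such that for $0\le k<P$:*

*(a) the rates in slot $k$ sum to at most $\sum_{j\in B}x_j$;*

*(b) $\sum_{j\in B\setminus I}R_j(k/P)\le(1-k/P)\sum_{j\in B}y_j$;*

*(c) $R_j(k/P)\le1-k/P$ for every $j\in B$.*

*Proof.* Let $v_j(\omega)\in\mathbb R^{2P}$ list the $P$ slot rates and the $P$ residuals of job $j$ under offset $\omega$. This vector is affine in $\omega$ between consecutive offsets at which an end of the arc meets $L$ or a multiple of $1/P$. Its mean is therefore a convex combination of its values at the midpoints of $O(P)$ intervals. With $\omega$ ranging over these midpoints, the system
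$$\sum_\omega\lambda_{j\omega}=1\quad(j\in B),\qquad \sum_{j,\omega}\lambda_{j\omega}v_j(\omega)=\sum_j\mathbb E\,v_j,\qquad \lambda\ge0$$
has a solution.

There are $|B|+2P$ equations, so a basic solution has at most that many positive variables. Each job has at least one. Thus the set $I$ of jobs with more than one has size at most $2P$. Let $e_j=\sum_\omega\lambda_{j\omega}e_{j,\omega}$.

Rates are linear in the plan, so Lemma 1 gives (a). A job outside $I$ uses a single offset, so it contributes exactly its own residuals to the equations. The jobs in $I$ contribute nonnegative amounts. Hence Lemma 1 also gives (b).

Every offset satisfies $a_j-e_{j,\omega}(t)\le\max\{L_j-t,0\}$, and averaging preserves this. So if $e_j(t)<a_j$, then $R_j(t)\le\delta_j+L_j-t\le1-t$. This is (c). ∎

We call the jobs in $I$ *irregular* and the others *regular*. The plans can be computed in time polynomial in $P$ and the input size.

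### 3.2 The Scheduler

Fix an integer $N\ge5$ and put $\sigma=N/(N-4)$. The *slot length* $q_i$ of a task is the integer power of $2$ with $Nq_i\le T_i<2Nq_i$. Let $q_0$ be the smallest slot length, and put
$$P_i=\lfloor T_i/q_i\rfloor-3\in\{N-3,\dots,2N-4\}.$$

A job released at $r$ has as its *start* $b$ the first multiple of $q_i$ that is at least $r$. Its *span* is $[b,\,b+(P_i+2)q_i)$. This lies within $[r,r+T_i)$, so the spans of a task are disjoint. HI-jobs with the same $(q,P,b)$ form a *batch*. A batch is known at its start, and its jobs have the same span.

A *nominal rate* $v$ means an actual rate $\sigma v$. One slot at nominal rate $v$ gives a job *progress* $v/P_i$. Since $\sigma P_iq_i\ge\sigma(T_i-4q_i)\ge T_i$, progress $a_i$ covers $C_i^L$ and progress $h_i$ covers $C_i^H$. Capacity allotted to a completed job is left idle.

Let $t_q$ be the first multiple of $q$ that is at least $t^*$, with $t_q=\infty$ if there is no switch. The grids are nested, so $t_q\ge t_{q_0}$ for every slot length $q$.

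**Definition 2 (MC-Stagger).** All rates below are nominal.

1. A LO-job runs at rate $a_i$ for $P_i$ slots from its start. All LO-tasks are dropped at $t_{q_0}$.
2. A batch with $b<t_q$ computes plans by Lemma 2. It follows them from $b$ until they end or $t_q$ is reached.
3. Suppose a batch has $b<t_q\le b+Pq$. Put $k=(t_q-b)/q-1$ and $p=P-k$. Each of its jobs runs for $p$ further slots at rate $R_j(k/P)\,P/p$. Regular jobs begin these slots at $t_q$, and irregular jobs begin at $t_q+q$.
4. A HI-job with $b\ge t_q$ runs at rate $h_i$ for $P_i$ slots from its start.

At each multiple $t$ of $q$, the scheduler knows whether $t_q\le t$. The rules are therefore non-clairvoyant. All work is allotted within spans, because $t_q+(p+1)q=b+(P+2)q$ in Rule 3.

## 4 Schedulability Test

Suppose that $\tau$ passes the reservation test and that all $h_i\le\beta$. We first show that jobs receive enough work, and then that the rates fit on the platform.

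**Proposition 1 (Task schedulability).** *Under MC-Stagger every HI-job completes within its span. So does every LO-job that is not dropped.*

*Proof.* Jobs under Rules 1 and 4 receive progress $a_i$ and $h_i$ respectively. Consider a HI-job with $b<t_q$.

If $t_q>b+Pq$, then $t^*>b+Pq$. The job has progress $a_j$ strictly before the switch, so it has completed.

Otherwise Rule 3 applies, and $b+kq=t_q-q<t^*$. If $e_j(k/P)=a_j$, the job has completed for the same reason. If not, Rule 3 adds progress $R_j(k/P)=h_j-e_j(k/P)$, for a total of at least $h_j$. ∎

**Proposition 2 (Platform feasibility).** *Every nominal rate is at most $1$. Apart from irregular jobs running under Rule 3, the nominal rates always sum to at most $m$.*

*Proof.* The first claim is Lemma 2(c) for Rule 3, and is immediate for the other rules.

Before $t_{q_0}$, only Rules 1 and 2 apply. By Lemma 2(a), a batch $B$ uses at most $\sum_Bx_j$. From $t_{q_0}$ on, only HI-jobs run. With the stated exception, a batch then uses at most $\sum_By_j$. This follows from $x_j\le y_j$ under Rule 2, from Lemma 2(b) under Rule 3, and from $h_j\le y_j$ under Rule 4.

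Each instant lies in at most one span of each task, so (4) completes the proof. ∎

It remains to bound the irregular jobs. Their number grows with the number of distinct slot lengths, which is unbounded. The delay of one slot in Rule 3 ensures that only a few slot lengths are active at once.

**Lemma 3.** *At any instant, the irregular jobs running under Rule 3 have total nominal rate at most $E=8\beta N^3\log_2^2(4N)$.*

*Proof.* Fix $q$ and $p$. A batch under Rule 3 with these values is determined by $P$, so there are at most $N$ of them. Each has at most $4N$ irregular jobs, and each such job has rate at most $2N\beta/p$. Summing over $p$, one slot length contributes at most
$$8\beta N^3\sum_{p=1}^{2N}\frac1p\le8\beta N^3\log_2(4N).$$

These jobs run only in $[t_q+q,\ t_q+(p+1)q)$, which lies within $[t^*+q,\ t^*+2Nq)$. At time $t^*+u$, only slot lengths in $(u/(2N),u]$ can therefore contribute. This interval contains at most $\log_2(4N)$ powers of $2$. ∎

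For $0<z\le1$ define
$$1+\varepsilon(z)=\min_{N\ge5}\ \frac{N}{N-4}\Bigl(1+8zN^3\log_2^2(4N)\Bigr).$$
The function $\varepsilon$ is increasing. Taking $N=4+\lceil z^{-1/5}\rceil$ shows that $\varepsilon(z)=O(z^{1/5})$.

**Theorem 1.** *If $\tau$ passes the reservation test and all $h_i\le\beta\le1$, then $\tau$ is MC-schedulable on $m$ processors of speed $1+\varepsilon(\beta/m)$.*

*Proof.* By Proposition 2 and Lemma 3, each actual rate is at most $\sigma$ and their sum is at most $\sigma(m+E)$. Speed $\sigma(1+E/m)$ provides these rates. By Proposition 1 all required deadlines are met. Now choose the best $N$. ∎

The speed does not depend on the periods or on the number of tasks.

## 5 Properties of the Staggered Model

**Dual-rate generalization.**

**Proposition 3.** *A system that passes the dual-rate test passes the reservation test.*

*Proof.* It suffices to show that $(x,y)=(\theta^L,\theta^H)$ is admissible whenever it satisfies (1). Put $L=a/x\ge a$. Then $\delta\le(1-L)y\le1-L$, which gives (2). Since $x\le y$,
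$$h=a+\delta\le Lx+(1-L)y\le ax+(1-a)y.\qquad∎$$

**Optimality of the reservations.** The next theorem applies to every non-clairvoyant scheduler.

**Theorem 2.** *Consider $n\ge1$ HI-tasks of period $1$ with WCETs $a\le h\le1$, and put $\delta=h-a$. Add LO-tasks of common period $\eta$ and total utilization $\ell$. Suppose that one of the inequalities*
$$\ell+\frac{na}{1-\delta}\le m,\qquad nh+a\ell\le m \tag{5}$$
*fails. Then for all sufficiently small $\eta$, the system is not MC-schedulable on $m$ unit-speed processors.*

*Proof.* Suppose that a correct scheduler exists. Release one job of each HI-task at time $0$, and release LO-jobs periodically from time $0$. In the first run, every job needs exactly its LO-WCET. The LO-jobs must then receive at least $\ell(t-\eta)$ work by each time $t$.

In this run every HI-job completes by $1-\delta$. Otherwise, change that job's requirement to $h$. The scheduler behaves identically until the job has received $a$, and the job then misses its deadline. Hence
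$$na+\ell(1-\delta-\eta)\le m(1-\delta).$$

In the second run, every HI-job needs $h$. No HI-job can receive $a$ before time $a$, so the two runs agree until then. All HI-work must be done by time $1$, so
$$nh+\ell(a-\eta)\le m.$$
If (5) fails, one of these two inequalities fails for small $\eta$. ∎

The LO-utilization in Theorem 2 can be divided among arbitrarily light tasks.

It follows that the requirements of Definition 1 cannot be lowered for any task type $(a,h)$. Suppose that $0<x\le y$, and that $x<a/(1-\delta)$ or $ax+(1-a)y<h$. Take $n$ copies of the task, $\ell=n(y-x)$ and $m=\lceil ny\rceil$. Then (4) holds. Dividing (5) by $n$ and letting $n\to\infty$ gives exactly $x\ge a/(1-\delta)$ and (3). One of these fails strictly. By continuity, there is a fixed speed greater than $1$ at which these systems are unschedulable for all large $n$ and suitable $\eta$. Theorem 1 would therefore be false if the pair were admitted.

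**Limit of fluid scheduling.**

**Theorem 3.** *For every $m$ and $0<\alpha\le1$, there is a feasible system with all utilizations at most $\alpha$ on which every fixed-rate fluid scheduler needs speed at least $(1+\sqrt2)/2$.*

*Proof.* Choose $n$ with $h=m/n\le\alpha$. Take $n$ HI-tasks of period $1$ with WCETs $h/2$ and $h$. Add LO-tasks of total utilization $m/2$, each of utilization at most $\alpha$. Then $U_B=1$.

Suppose that a fixed-rate fluid scheduler is correct at speed $s$. Let $\theta_i$ be the LO-mode rates of the HI-tasks, and put $f_i=h/(2\theta_i)\le1$. The LO-tasks take at least $m/2$, so $\sum_i\theta_i\le m(s-\frac12)$.

Fix $t\in[0,1]$ and release all HI-jobs at time $0$. Let those with $f_i<t$ need $h/2$, and let the others need $h$. There is no switch before $t$, so
$$\sum_{i:\,f_i\ge t}(h-\theta_it)\le sm(1-t). \tag{6}$$

Let $0<c<1$. If $f_i\ge c$, direct integration using $\theta_if_i=h/2$ gives
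$$\theta_i+\int_c^{f_i}(h-\theta_it)\,\frac{c}{t^3}\,dt=\frac h{2c}.$$
If $f_i<c$, then $\theta_i>h/(2c)$. Summing over $i$ and applying (6),
$$\frac m{2c}\le m\Bigl(s-\frac12\Bigr)+sm\int_c^1\frac{c(1-t)}{t^3}\,dt=m\Bigl(s-\frac12\Bigr)+sm\,\frac{(1-c)^2}{2c}.$$
Thus $s\ge(1+c)/(1+c^2)$. Take $c=\sqrt2-1$. ∎

**Mapping to a non-fluid platform.** The rates of MC-Stagger are constant between consecutive multiples of $q_0$, and are known at the earlier one. McNaughton's rule [11] realizes them in each such interval: lay the allotments end to end and cut the sequence into $m$ pieces, one per processor. No allotment exceeds one piece, so no job overlaps itself. Every job has the same work as before at each multiple of $q_0$. The switch therefore falls in the same interval $(kq_0,(k+1)q_0]$, and every $t_q$ is unchanged. Hence Theorem 1 holds on ordinary processors with preemption and migration.

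## 6 Reservation Assignment and Optimal Bounds

**Assignment strategy.** If $a_i=h_i$, take $x_i=y_i=h_i$. Otherwise it suffices to consider
$$x_i\in\Bigl[\frac{a_i}{1-\delta_i},\,h_i\Bigr],\qquad y_i=\frac{h_i-a_ix_i}{1-a_i}.$$
Minimizing $\sum y_i$ subject to $\sum x_i\le m$ is then a fractional knapsack problem. Start every $x_i$ at its lower end. Spend the spare LO-mode capacity on raising the $x_i$ to $h_i$, in decreasing order of $a_i$. This decides the test for $n$ tasks in $O(n\log n)$ time.

**Utilization test.** For the worst-case bounds we use an explicit assignment.

**Theorem 4.** *Let all $h_i\le\beta\le1$, and put $\rho=U_H^L/U_H^H$. The system passes the reservation test if*
$$U_L^L+\frac{U_H^L}{1-\beta(1-\rho)}\le1,\qquad U_H^H+\beta\rho\,U_L^L\le1. \tag{7}$$
*Conversely, suppose that (7) fails and $mU_H^H/\beta$ is an integer. Then some system with the same three utilizations and all $h_i=\beta$ is not MC-schedulable on $m$ unit-speed processors.*

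*Proof.* The converse is Theorem 2 with $h=\beta$, $a=\beta\rho$, $n=mU_H^H/\beta$ and $\ell=mU_L^L$.

Assume (7). If $U_L^L+U_H^H\le1$, take $x_i=y_i=h_i$. For $\beta=1$ this condition is the first inequality of (7). So assume $\beta<1$ and $U_L^L+U_H^H>1$. For $0<r\le1$ define
$$\xi(r)=\frac r{1-\beta+\beta r},\qquad \gamma(r)=(1-\xi(r))\frac{\beta r}{1-\beta r}=\frac{\beta(1-\beta)\,r(1-r)}{1-\beta+\beta^2r(1-r)}.$$
The function $\xi$ is concave and at most $1$. The function $\gamma$ is concave because it is an increasing concave function of $r(1-r)$.

Put $\rho_i=a_i/h_i$. For $\lambda\in[0,1]$ let
$$x_i=h_i\bigl(1-\lambda+\lambda\xi(\rho_i)\bigr),\qquad y_i=h_i\bigl(1+\lambda\gamma(\rho_i)\bigr).$$
Then $x_i\le h_i\le y_i$. Since $\delta_i\le\beta(1-\rho_i)$, we have $x_i\ge h_i\xi(\rho_i)\ge a_i/(1-\delta_i)$. This proves (2). Since $a_i\le\beta\rho_i$,
$$y_i-h_i=(h_i-x_i)\frac{\beta\rho_i}{1-\beta\rho_i}\ge(h_i-x_i)\frac{a_i}{1-a_i},$$
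which is (3).

The mean of the $\rho_i$, weighted by $h_i$, is $\rho$. Put $X=U_H^H(1-\lambda+\lambda\xi(\rho))$. Jensen's inequality gives
$$\frac1m\sum_{\rm HI}x_i\le X,\qquad \frac1m\sum_{\rm HI}y_i\le U_H^H(1+\lambda\gamma(\rho))=\frac{U_H^H-\beta\rho X}{1-\beta\rho}.$$
At $\lambda=0$ we have $X>1-U_L^L$. At $\lambda=1$ we have $X\le1-U_L^L$, by the first inequality of (7). Choose $\lambda$ with $X=1-U_L^L$. The last fraction is then at most $1$, by the second inequality of (7). Hence (4) holds. ∎

**Utilization bound.** Put $\mu(\beta)=(1+\sqrt{1-\beta})/2$. This is the root $\mu\ge1/2$ of $\beta=4\mu(1-\mu)$.

**Lemma 4.** *If all $h_i\le\beta\le1$ and $U_B\le\mu(\beta)$, the system passes the reservation test.*

*Proof.* We verify (7). Write $\mu=\mu(\beta)$ and $z=1-\rho$. Since $U_H^L\le(1-z)\mu$, the first left-hand side is
$$U_L^L+U_H^L+U_H^L\frac{\beta z}{1-\beta z}\le\mu+\frac{\mu\beta z(1-z)}{1-\beta z}=1-\frac{(1-\mu)(1-2\mu z)^2}{1-\beta z}\le1.$$
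Since $U_L^L\le\mu-\rho U_H^H$, the second is at most
$$U_H^H(1-\beta\rho^2)+\beta\rho\mu\le\mu+\mu\beta\rho(1-\rho)\le\mu+\mu^2(1-\mu)\le1.\qquad∎$$

**Theorem 5.** *Fix $0<\beta<1$. Let $U^*(\beta,m)$ be the supremum of the values $U$ such that every system with all utilizations at most $\beta$ and $U_B\le U$ is MC-schedulable on $m$ unit-speed processors. Then*
$$\lim_{m\to\infty}U^*(\beta,m)=\frac{1+\sqrt{1-\beta}}2.$$

*Proof.* Let $s=1+\varepsilon(1/m)$, with $m$ large enough that $s\beta\le1$. Suppose that $U_B\le\mu(s\beta)/s$, and multiply all WCETs by $s$. By Lemma 4 and Theorem 1, the new system is schedulable at speed $s$. The original is therefore schedulable at unit speed. So $U^*\ge\mu(s\beta)/s$, which tends to $\mu(\beta)$.

For the other direction, put $\mu=\mu(\beta)$ and $z=1/(2\mu)<1$. Let $n$ be the least integer with $U=n\beta/m>\mu$. In Theorem 2 take $h=\beta$, $a=(1-z)\beta$ and $\ell=zmU$. Then $U_B=U$, and $1-\delta=2\mu-1$. Hence
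$$\ell+\frac{na}{1-\delta}=mU\Bigl(z+\frac{1-z}{2\mu-1}\Bigr)=\frac{mU}{\mu}>m.$$
So $U^*\le U\le\mu+\beta/m$. ∎

**Speed-up bound.** We can now prove the main result.

**Theorem 6.** *Let $0<\alpha\le1$ and $m\ge1$, and put $\alpha'=m/\lceil m/\alpha\rceil$. Then*
$$\frac4{4-\alpha'}\le S(\alpha,m)\le\frac4{4-\alpha}\bigl(1+\varepsilon(\alpha/m)\bigr).$$
*In particular, $|S(\alpha,m)-4/(4-\alpha)|=O((\alpha/m)^{1/5})$, with an absolute constant.*

*Proof.* For the upper bound, put $\mu=1-\alpha/4$ and multiply all WCETs of a feasible system by $\mu$. The result has $U_B\le\mu$. Its HI-utilizations are at most $\beta=\alpha\mu=4\mu(1-\mu)$, and $\mu(\beta)=\mu$. By Lemma 4 and Theorem 1, it is schedulable at speed $1+\varepsilon(\alpha/m)$. The original system is schedulable at $1/\mu$ times this speed.

For the lower bound, put $z=2/(4-\alpha')$. Take $m/\alpha'$ HI-tasks of period $1$ with WCETs $(1-z)\alpha'$ and $\alpha'$. Add LO-tasks of total utilization $zm$ and small period. This system is feasible, and it clearly needs speed $s\ge1$. After dividing the WCETs by $s$, the first inequality of (5) reads
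$$\frac zs+\frac{1-z}{s-\alpha'z}\le1.$$
The left-hand side is strictly decreasing in $s$. Both of its terms equal $1/2$ at $s=4/(4-\alpha')$. Theorem 2 therefore excludes every smaller speed.

The last claim follows from $\alpha-\alpha^2/m\le\alpha'\le\alpha$. ∎

At $\alpha=1$ the expression $4/(4-\alpha)$ is the known value $4/3$. At $\alpha=1/2$ it is $8/7$, and at $\alpha=1/10$ it is $40/39$. By Theorem 3, no multi-rate fluid algorithm is speed-up optimal when $\alpha\le0.68$ and $m$ is large.

## 7 Light Tasks and More Criticality Levels

The constant in $\varepsilon$ is large. For light tasks there is a simpler way to stagger jobs. It does not give the sharp value $4/(4-\alpha)$, but it has small constants and extends to more levels. This section uses the fluid platform.

With $K$ levels, task $\tau_i$ has a criticality $\chi_i\in\{1,\dots,K\}$ and WCETs $0<C_i^1\le\dots\le C_i^{\chi_i}$. Put $u_i^k=C_i^k/T_i$, and let $w_i=u_i^{\chi_i}$ be the task's utilization. The mode starts at $1$. It rises from $k$ to $k+1$ when a job with $\chi_i>k$ has received $C_i^k$ without completing. A job must meet its deadline unless the mode has exceeded its criticality by then. The system is *feasible* if all $w_i\le1$ and $\sum_{\chi_i\ge k}u_i^k\le m$ for every $k$.

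### 7.1 Scheduling with Restarts

First consider ordinary implicit-deadline sporadic tasks on one processor. A *restart* erases the progress of all unfinished jobs. It may also strike a job at the instant when it would have completed.

The *stack rule* keeps started jobs on a stack and runs the top one. Consider the pending job with the earliest deadline, with ties broken in a fixed order. If it is not on the stack, it is pushed as soon as the stack is empty or its period is at most half that of the top job. A restart empties the stack.

**Lemma 5.** *Let the tasks have total utilization $W$ and individual utilizations at most $\beta$. If there are at most $K-1$ restarts, the stack rule meets all deadlines at speed $\theta=W+(2K-1)\beta$.*

*Proof.* Suppose that a deadline $D$ is missed. Call a job *urgent* if its deadline is at most $D$. Let $t_0$ be the earliest time such that some urgent job is pending at every instant of $[t_0,D)$, and put $z=D-t_0$. In this interval the processor is busy and only urgent jobs are pushed. The urgent jobs pending in it are released at or after $t_0$, so their periods are at most $z$.

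Periods shrink by a factor of at least $2$ going up the stack. Each restart therefore erases at most $2\beta z$ of urgent work.

Suppose that a non-urgent job runs in the interval. It has been on the stack since before $t_0$, so its period exceeds $z$. While it runs, no urgent job is on the stack, because that job would lie above it. An urgent job is thus being refused, so the running job has period less than $2z$. The stack holds at most one job with period in $(z,2z)$, so at most one non-urgent job runs. Let $w$ be the utilization of its task, with $w=0$ if there is none. This job uses at most $2wz$ work, and its task has no urgent job in the interval.

The urgent work that is not erased by time $D$ is less than $(W-w)z$, since one urgent job is unfinished. Therefore
$$\theta z<(W-w)z+2wz+2(K-1)\beta z\le\theta z,$$
a contradiction. ∎

### 7.2 Servers

Let $G$ be a group of MC tasks with common criticality $\chi$, total utilization $W_G$, and individual utilizations at most $\beta$. Choose $v_1,\dots,v_\chi\in(0,1]$ with $u_i^k\le v_kw_i$ for all $i\in G$ and $k\le\chi$. Put $\theta_G=W_G+(2K-1)\beta$.

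The *server* of $G$ has rate $v_k\theta_G$ in mode $k\le\chi$, and is dropped in higher modes. It selects a job by the stack rule and treats every mode change as a restart. Only the bookkeeping is erased; the jobs keep their work.

A job that runs for time $w_iT_i/\theta_G$ within mode $k$ receives $v_kw_iT_i\ge C_i^k$ work. By then it has completed or caused a mode change. The server's schedule is thus a schedule of Lemma 5, with job sizes at most $w_iT_i$. It meets all required deadlines, so we only have to fit the server rates on the platform.

**Theorem 7.** *Consider a dual-criticality system with all $h_i\le\beta$. Let $g\ge1$ be an integer, and put $w=mU_H^H/g+\beta$. The system is MC-schedulable on $m$ unit-speed fluid processors if*
$$w+3\beta\le1,\qquad mU_H^H+3\beta g\le m,\qquad m(U_L^L+U_H^L)+w+3\beta g\le m.$$

*Proof.* Run each LO-task at rate $a_i$ in LO-mode. Sort the HI-tasks by $\rho_i=a_i/h_i$. Put task $i$ in group $\lceil g\sum_{j\le i}h_j/(mU_H^H)\rceil$. There are at most $g$ groups, and each has $W_G\le w$.

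Give each group a server with $v_1=\max_G\rho_i$ and $v_2=1$. The first condition bounds each server's rate, and the second bounds their sum in HI-mode. Because the tasks are sorted,
$$\sum_G\sum_{i\in G}\Bigl(\max_{j\in G}\rho_j-\rho_i\Bigr)h_i\le w\sum_G\Bigl(\max_{j\in G}\rho_j-\min_{j\in G}\rho_j\Bigr)\le w.$$
So the server rates in LO-mode sum to at most $mU_H^L+w+3\beta g$. The third condition completes the proof. ∎

**Example 2.** Let $m=8$, $\beta=0.01$ and $g=15$. Theorem 7 accepts every system with all $h_i\le0.01$ and $U_B\le0.875$, since $w<0.48$ and $3\beta g=0.45$. By Theorem 3, no fixed-rate fluid scheduler can guarantee more than $2(\sqrt2-1)<0.829$ for this class.

**Theorem 8.** *Every feasible $K$-level system with all utilizations at most $\alpha\le1$ is MC-schedulable on $m$ fluid processors of speed $1+O_K(\alpha+(\alpha/m)^{1/K})$.*

*Proof.* Let $M=\lceil(m/\alpha)^{1/K}\rceil$. For $k<\chi_i$, round $u_i^k/w_i$ up to a multiple of $1/M$. Tasks with the same criticality and rounded values form a class. There are at most $KM^{K-1}$ classes.

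Split each class into groups, closing a group once its utilization reaches $1$. Feasibility gives $\sum_iw_i\le Km$, so there are at most $K(m+M^{K-1})$ groups. Each has $W_G\le1+\alpha$.

Give each group a server with $\beta=\alpha$, with the rounded values as $v_k$ for $k<\chi$, and with $v_\chi=1$. Each server has rate at most $1+2K\alpha$. In any mode, the rates sum to at most
$$m+\frac{Km}M+(2K-1)\alpha K\bigl(m+M^{K-1}\bigr).$$
Dividing by $m$ gives the claim. ∎

## 8 Summary

For dual-criticality implicit-deadline sporadic systems with HI-utilizations at most $\alpha$, we showed that the optimal speed-up bound is $4/(4-\alpha)$, up to an error that vanishes with $\alpha/m$. The familiar value $4/3$ is the end point of this curve. Light tasks can use almost the whole platform in every mode. Fluid schedulers with fixed LO-mode rates cannot guarantee this, whatever they do after the switch.

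Our bounds are worst-case over periods, so they do not give an exact test for an individual system. They also leave open the exact value of $S(\alpha,m)$ for fixed $m$. Theorems 6 and 8 place $S(\alpha,m)-1$ between $\Omega(\alpha)$ and $O(\alpha+\sqrt{\alpha/m})$. Whether it is $O(\alpha)$ on a single processor is a natural next question.

## References

1. F. Abdi, R. Mancuso, R. Tabish, M. Caccamo. Restart-based fault-tolerance: system design and schedulability analysis. arXiv:1705.02412, 2017.
2. K. Agrawal, S. Baruah. Intractability issues in mixed-criticality scheduling. ECRTS, 2018.
3. T. P. Baker. Stack-based scheduling of realtime processes. Real-Time Systems 3, 1991.
4. S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, L. Stougie. The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems. ECRTS, 2012.
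5. S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, L. Stougie. Preemptive uniprocessor scheduling of mixed-criticality sporadic task systems. Journal of the ACM 62(2), 2015.
6. S. Baruah, A. Easwaran, Z. Guo. MC-Fluid: simplified and optimally quantified. RTSS, 2015.
7. J. Goossens, S. Funk, S. Baruah. Priority-driven scheduling of periodic task systems on multiprocessors. Real-Time Systems 25, 2003.
8. J. Lee, K.-M. Phan, X. Gu, J. Lee, A. Easwaran, I. Shin, I. Lee. MC-Fluid: fluid model-based mixed-criticality scheduling on multiprocessors. RTSS, 2014.
9. J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. Mathematical Programming 46, 1990.
10. D. Liu, J. Spasic, G. Chen, N. Guan, S. Liu, T. Stefanov, W. Yi. EDF-VD scheduling of mixed-criticality systems with degraded quality guarantees. arXiv:1605.01302, 2016.
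11. R. McNaughton. Scheduling with deadlines and loss functions. Management Science 6, 1959.
12. S. Ramanathan, A. Easwaran, H. Cho. Multi-rate fluid scheduling of mixed-criticality systems on multiprocessors. arXiv:2003.05168, 2020.
13. J. Ren, L. T. X. Phan. Mixed-criticality scheduling on multiprocessors using task grouping. ECRTS, 2015.
14. R. M. Starr. Quasi-equilibria in markets with non-convex preferences. Econometrica 37, 1969.
15. S. Vestal. Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance. RTSS, 2007.
16. Y. Wang, M. Saksena. Scheduling fixed-priority tasks with preemption threshold. RTCSA, 1999.
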